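# Sharp Gain Bounds for the Cluster-based Distributed Augmented Lagrangian Algorithm with Strongly Convex Costs over Switching Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cluster-based augmented Lagrangian algorithm of Moradian and Kia was stated to converge, for any positive consensus gains, over switching graphs that stay connected. We show that this is false and determine how much of the statement can be recovered. Let the costs be strongly convex with Lipschitz gradients and the equality constraints linearly independent. Let the graphs be weighted, undirected and connected, with nonzero Laplacian eigenvalues in $[\underline\lambda,\bar\lambda]$. The worst-case critical gain depends on a lower bound $\alpha$ on the curvature of the costs relative to the constraint weights. For $\alpha\ge1/2$ it is exactly $\beta_0=(\underline\lambda^{-1/2}-\bar\lambda^{-1/2})^2$. For $\alpha<1/2$ it is at most $\beta_0/(4\alpha(1-\alpha))$. This bound is always tight within a factor of two, and it is asymptotically exact as $\bar\lambda/\underline\lambda\to1$. Gains above these bounds give exponential convergence for all Lipschitz constants and all local penalty parameters. The lower bounds come from quadratic problems over periodically switching graphs.

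## 1 Introduction

We study a set $\mathcal V=\{1,\dots,N\}$ of agents, each a cluster of subagents, that cooperate to solve

$$\min_x\ \sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad \mathsf w^1x^1+\dots+\mathsf w^Nx^N=\mathsf b,\tag{1}$$

where $x^i\in\mathbb R^{n^i}$ and $\mathsf w^i\in\mathbb R^{p\times n^i}$. In the algorithm of Moradian and Kia [1], constraint $k$ has its own communication graph $\mathcal G_k$ and consensus gain $\beta_k$, and agent $i$ has its own penalty parameter $\rho^i$. The theorems of [1] concern fixed graphs. Remark 3.2 of [1] extends exponential convergence, for strongly convex costs with Lipschitz gradients, to all bounded piecewise constant topologies that remain connected. It places no condition on the gains. However, the Lyapunov function behind that remark contains the inverse of a reduced Laplacian, so it changes when the graph changes. We ask which gains actually tolerate switching.

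Sufficient conditions are known for related algorithms. A high-gain condition for unconstrained optimization over switching graphs is given in [2, Proposition 4], and a small-gain condition for resource allocation is given in [3]. Both depend on the Lipschitz constants of the gradients. In discrete time, [4] certifies rates over time-varying graphs by semidefinite programming and constructs worst-case and unstable trajectories numerically. For double-integrator consensus, which involves no costs, exact gain conditions on fixed digraphs appear in [5,6], and instability under periodic coupling is analyzed in [7]. We know of no matching upper and lower bounds for the algorithm of [1].

In this paper, the central quantity is

$$\beta_0(\underline\lambda,\bar\lambda)=\Big(\frac1{\sqrt{\underline\lambda}}-\frac1{\sqrt{\bar\lambda}}\Big)^2,\tag{2}$$

where $[\underline\lambda,\bar\lambda]$ contains the nonzero Laplacian eigenvalues. This is the bound that the classical circle criterion [8, Section 7.1] gives for the dual dynamics when the decision variables are frozen. That criterion leaves two questions open. Its worst case need not be realizable by graphs, whose edge weights must be nonnegative. It also ignores the nonlinear primal dynamics, which differ from agent to agent. For the first question, we combine the Fejér kernel with the rotating-frame idea of Markus and Yamabe [9]. For the second, we build a Lyapunov function from the Fenchel gap between a filtered decision variable and a filtered gradient. The convexity inequality used there is of Zames–Falb type [10].

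Our results, for strongly convex costs with Lipschitz gradients and independent constraints, are as follows. (a) We give an explicit sufficient gain. It depends only on $\underline\lambda$, $\bar\lambda$ and a relative curvature bound $\alpha$ (Theorem 3.1). (b) We construct divergent examples showing that, in the worst case over problems and networks, this gain is exact for $\alpha\ge1/2$. For $\alpha<1/2$ it is tight within a factor of two, and its factor $1/(4\alpha(1-\alpha))$ is best possible (Theorem 3.2 and Corollary 3.1). Without a curvature bound, no gain and no dwell time suffice when $\underline\lambda<\bar\lambda$, even for one constraint (Proposition 3.1).

## 2 Preliminaries

We write $\mathrm j$ for the imaginary unit and $\|\cdot\|$ for the Euclidean norm. The matrix $\Pi$ is the orthogonal projector onto the vectors whose entries sum to zero. Graphs are undirected and have nonnegative weights. Their Laplacians are exactly the symmetric matrices with zero row sums and nonpositive off-diagonal entries.

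For $0<\underline\lambda\le\bar\lambda$, a graph is *$[\underline\lambda,\bar\lambda]$-admissible* if it is connected and its nonzero Laplacian eigenvalues lie in that interval. A single node is always admissible. A switching topology is admissible if it has a fixed node set, is piecewise constant, and is admissible at every time.

Let $g$ be $\mu$-strongly convex with $M$-Lipschitz gradient, and let $g^*$ be its conjugate. The Fenchel gap

$$D(X,P)=g(X)+g^*(P)-X^\top P$$

is continuously differentiable and convex in each argument. Since $g^*$ is $1/M$-strongly convex with $1/\mu$-Lipschitz gradient,

$$\frac{\|P-\nabla g(X)\|^2}{2M}\le D(X,P)\le\frac{\|P-\nabla g(X)\|^2}{2\mu}.\tag{3}$$

Strong convexity of $g$ also gives $D(X,\nabla g(x))\ge\frac\mu2\|X-x\|^2$.

## 3 The Distributed Solver over Switching Graphs

We first give a sufficient gain and then show how far it can be lowered.

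**Assumption 3.1** *(Problem class).* Each $f^i$ is strongly convex with globally Lipschitz gradient, and $\mathsf W=[\mathsf w^1,\dots,\mathsf w^N]$ has full row rank.

Problem (1) then has a unique minimizer $x^\star$ and multiplier $\nu^\star$. We call the problem *$\alpha$-curved* if

$$x^i\mapsto f^i(x^i)-\frac\alpha2\|\mathsf w^ix^i\|^2\quad\text{is convex for every } i\in\mathcal V.$$

This holds, for example, if each $f^i$ is $\alpha\|\mathsf w^i\|^2$-strongly convex. Every problem satisfying Assumption 3.1 is therefore $\alpha$-curved for some $\alpha>0$. The costs in [1] are separable over the subagents. Our examples have this property, and our convergence theorem does not need it.

The node set $\mathcal V_k$ of $\mathcal G_k$ contains every agent for which row $k$ of $\mathsf w^i$ is nonzero, and possibly other agents. Each $i\in\mathcal V_k$ stores two scalars $v^i_k,y^i_k$ and a share $\bar{\mathsf b}^i_k$ of the demand, with $\sum_{i\in\mathcal V_k}\bar{\mathsf b}^i_k=\mathsf b_k$. For such doubly indexed variables, $v_k$ collects the entries of constraint $k$ and $v^i$ collects those of agent $i$. Let $\psi^i$ consist of the rows $k$ of $\mathsf w^i$ with $i\in\mathcal V_k$. Put

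$$z^i=\psi^ix^i-\bar{\mathsf b}^i,\qquad \theta^i=\frac{\rho^i}{1+\rho^i},\qquad d_k=\beta_kL_k(t)v_k,$$

where $L_k(t)$ is the Laplacian of $\mathcal G_k(t)$. The algorithm [1, Eq. (7)] is

$$\dot y_k=d_k,\qquad \dot v_k=z_k-y_k-d_k,\tag{4a}$$

$$(1-\theta^i)\dot x^i=-\nabla f^i(x^i)-\psi^{i\top}\big(v^i+\theta^i(z^i-y^i)\big).\tag{4b}$$

As in [1], we always initialize with $\mathbf 1^\top y_k(0)=0$, and the dynamics preserve this condition. The optimal equilibrium is $x=x^\star$, $v_k=\nu_k^\star\mathbf 1$, $y^i=\psi^ix^{i\star}-\bar{\mathsf b}^i$. We say that (4) *diverges* if $x(t)$ is unbounded for some such initialization.

In all proofs we translate the equilibrium to the origin and subtract the affine part of each cost. Then (4) holds with $z^i=\psi^ix^i$ and $\nabla f^i(0)=0$. Let $u=v+y$ and $\tau^i=1+\theta^i$. Since $\dot u=z-y$, we have $v=u+\dot u-z$, and (4b) becomes

$$(1-\theta^i)\dot x^i+\nabla f^i(x^i)-\psi^{i\top}\psi^ix^i+\psi^{i\top}(u^i+\tau^i\dot u^i)=0.\tag{5}$$

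**Theorem 3.1** *(Exponential convergence under arbitrary admissible switching).* Let Assumption 3.1 hold, and let the problem be $\alpha$-curved with $0<\alpha\le1/2$. Suppose that each $\mathcal G_k(t)$ is $[\underline\lambda_k,\bar\lambda_k]$-admissible and that

$$\beta_k>\frac{\beta_0(\underline\lambda_k,\bar\lambda_k)}{4\alpha(1-\alpha)},\qquad k=1,\dots,p.\tag{6}$$

Then, for any local penalty parameters $\rho^i\ge0$, every solution of (4) converges exponentially to the optimal equilibrium. The constants of the exponential bound do not depend on the switching signal.

The proof is in Appendix A.

**Remark 3.1** *(Box constraints and scaling).* The Lipschitz constants affect the rate but do not enter (6). The smooth $\epsilon$-exact penalties used in [1] for box constraints are convex, so adding them preserves $\alpha$. The same gains therefore solve the penalized problem for every accuracy and penalty weight. Multiplying all costs by a large enough constant makes the problem $1/2$-curved without moving $x^\star$. In that case $\beta_k\underline\lambda_k\ge1$ suffices for every finite $\bar\lambda_k$.

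### 3.1 Lower bounds on the consensus gain

Fix $0<\underline\lambda<\bar\lambda$ and a common gain $\beta>0$, and write $\beta_0=\beta_0(\underline\lambda,\bar\lambda)$. Our first lemma shows that an undirected time-varying graph can act on a traveling wave as multiplication by a complex number.

**Lemma 3.1** *(Realizing a complex eigenvalue).* Let $N\ge2\lceil\bar\lambda/\underline\lambda\rceil-1$, $\varphi_i=2\pi i/N$ and $\chi=(\mathrm e^{-\mathrm j\varphi_i})_{i=1}^N$. Let $\omega>0$, and let $\lambda$ lie in the closed complex disk with diameter $[\underline\lambda,\bar\lambda]$. There is a smooth $\pi/\omega$-periodic family $L(t)$ of Laplacians of admissible graphs such that

$$L(t)\operatorname{Re}(\mathrm e^{\mathrm j\omega t}\chi)=\operatorname{Re}(\lambda\mathrm e^{\mathrm j\omega t}\chi).$$

**Proof.** Let $n=\lceil\bar\lambda/\underline\lambda\rceil\ge2$, and define

$$\gamma_m=\Big(1-\frac{\underline\lambda}{\bar\lambda}\Big)\frac{n-m}{n-1},\qquad F(\varphi)=1+2\sum_{m=1}^{n-1}\gamma_m\cos m\varphi .$$

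Because $1-\underline\lambda/\bar\lambda\le(n-1)/n$, the function $F$ is a convex combination of $1$ and the Fejér kernel $n^{-1}|\sum_{m=0}^{n-1}\mathrm e^{\mathrm jm\varphi}|^2$. Hence $F\ge0$. For an angle $\vartheta$, put

$$\mathbf c_m=\sqrt{2/N}\,\big(\cos m(\varphi_i-\vartheta)\big)_{i=1}^N,\qquad L_\vartheta=\bar\lambda\Big(\Pi-\sum_{m=1}^{n-1}\gamma_m\mathbf c_m\mathbf c_m^\top\Big).$$

Since $N>2n-2$, the vectors $\mathbf c_m$ are orthonormal. They are also orthogonal to $\mathbf 1$ and to $(\sin(\varphi_i-\vartheta))_i$. Thus $L_\vartheta\mathbf 1=0$, and the other eigenvalues lie in $[\underline\lambda,\bar\lambda]$. The off-diagonal entry $(i,l)$ is

$$-\frac{\bar\lambda}{2N}\big(F(\varphi_i-\varphi_l)+F(\varphi_i+\varphi_l-2\vartheta)\big)\le0,$$

so $L_\vartheta$ is the Laplacian of an admissible graph.

The vectors $(\cos(\varphi_i-\vartheta))_i$ and $(\sin(\varphi_i-\vartheta))_i$ have eigenvalues $\underline\lambda$ and $\bar\lambda$, respectively. With $\lambda_\pm=(\bar\lambda\pm\underline\lambda)/2$, this gives

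$$L_\vartheta\operatorname{Re}(\zeta\chi)=\operatorname{Re}\big((\lambda_+\zeta-\lambda_-\mathrm e^{2\mathrm j\vartheta}\bar\zeta)\chi\big)$$

for $\zeta=\mathrm e^{\mathrm j\vartheta}$ and $\zeta=\mathrm j\mathrm e^{\mathrm j\vartheta}$, and hence for all $\zeta\in\mathbb C$ by real linearity. Write $\lambda=\lambda_+-\delta\lambda_-\mathrm e^{2\mathrm j\vartheta_0}$ with $\delta\in[0,1]$. Then $L(t)=(1-\delta)\lambda_+\Pi+\delta L_{\omega t+\vartheta_0}$ has the required properties. $\square$

Inversion maps the disk with diameter $[\beta\underline\lambda,\beta\bar\lambda]$ onto the disk with center $c$ and radius $r$, where

$$c=\frac1{2\beta}\Big(\frac1{\underline\lambda}+\frac1{\bar\lambda}\Big),\qquad r=\frac1{2\beta}\Big(\frac1{\underline\lambda}-\frac1{\bar\lambda}\Big).$$

**Lemma 3.2** *(A frequency test for divergence).* Consider $N\ge2\lceil\bar\lambda/\underline\lambda\rceil-1$ identical agents with quadratic costs, a common $\rho$, and a square invertible $\psi$. Suppose that one constraint is shared by all agents and that every other constraint has a single-node graph. Regard $d^i_1$, for the shared constraint, as an input to agent $i$, and let $H$ be the transfer function from $d^i_1$ to $-v^i_1$. If

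$$|H(\mathrm j\omega)+c|<r\quad\text{for some }\omega>0,\tag{7}$$

then (4) diverges over some periodic admissible topology.

**Proof.** Choose $s=\varepsilon+\mathrm j\omega$ with $\varepsilon>0$ such that $|H(s)+c|<r$ and $s$ is not an eigenvalue of the agent's system matrix. Then $\lambda=-1/(\beta H(s))$ lies in the disk of Lemma 3.1. The input $d^i_1=\beta\lambda\mathrm e^{st}$ admits a state response $\xi_0\mathrm e^{st}$ with $v^i_1=\mathrm e^{st}$, in which the variables $y$ of the single-node constraints are zero.

Assign to agent $i$ the state $\operatorname{Re}(\xi_0\mathrm e^{st-\mathrm j\varphi_i})$. By Lemma 3.1, these states solve (4) with $L_1=L(t)$. They satisfy $\mathbf 1^\top y_1=0$ because $\mathbf 1^\top\chi=0$. Over the period $T=2\pi/\omega$, this solution is multiplied by $\mathrm e^{\varepsilon T}>1$.

Now hold $L(t)$ constant on the cells of a fine partition of $[0,T]$, and repeat periodically. As the mesh tends to zero, the transition matrix over one period, restricted to $\{\mathbf 1^\top y_k=0\ \forall k\}$, converges to that of $L(t)$. Its spectral radius therefore exceeds one for a fine mesh. This gives a nonzero complex solution with $\xi(t+T)=\varrho\,\xi(t)$ and $|\varrho|>1$.

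Suppose its $x$-component were identically zero. Then (5) and the invertibility of $\psi$ give $u+\tau\dot u=0$, which is compatible with $|\varrho|>1$ only if $u\equiv0$. It follows that $y=-\dot u\equiv0$ and $v\equiv0$, a contradiction. Hence $x$ is unbounded along the real or the imaginary part of this solution. $\square$

For a scalar agent with weight $\psi\ne0$ and cost $hx^2/2$, equation (4a) gives $y=d/s$ and $z=sv+(1+s)y$. Equation (4b) gives $qz+v+\theta(z-y)=0$, with $q$ as below. The agent's transfer function is therefore

$$H_q(s)=\frac{q(1+s)+\theta s}{s\big(1+(q+\theta)s\big)},\qquad q=\frac{h+(1-\theta)s}{\psi^2}.\tag{8}$$

At any fixed $s\neq0$, it tends to $H_\infty(s)=(1+s)/s^2$ as $|q|\to\infty$. Finally, define

$$\kappa=\frac{(\sqrt{\underline\lambda}+\sqrt{\bar\lambda})^2}{2(\underline\lambda+\bar\lambda)}\in\Big(\frac12,1\Big).$$

**Theorem 3.2** *(Divergence at smaller gains).* Let $N\ge2\lceil\bar\lambda/\underline\lambda\rceil-1$. In each of the following cases, (4) diverges over some periodic $[\underline\lambda,\bar\lambda]$-admissible topology.

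(a) The gain satisfies $\beta<\beta_0$, the common penalty parameter $\rho\ge0$ is arbitrary, and the problem is to minimize $\sum_i\frac h2(x^i)^2$ subject to $\sum_ix^i=0$, with any sufficiently large $h$.

(b) The gain satisfies $\beta<\kappa\beta_0/(4\alpha(1-\alpha))$ with $0<\alpha\le1/2$. The common parameter $\rho>0$ and the problem are suitably chosen. The problem is quadratic, separable and $\alpha$-curved, satisfies Assumption 3.1, and has at most one private constraint per agent besides the shared one.

**Proof.** (a) Choose $\omega^{-2}=\sqrt{c^2-r^2}$. Since $2c-2\sqrt{c^2-r^2}=\beta_0/\beta$,

$$|H_\infty(\mathrm j\omega)+c|^2-r^2=(\omega^{-2}-c)^2+\omega^{-2}-r^2=\omega^{-2}\Big(1-\frac{\beta_0}\beta\Big)<0 .$$

By (8), condition (7) holds for all large $h$, and Lemma 3.2 applies.

(b) If $\beta<\beta_0$, use (a) with $h\ge\alpha$. Otherwise put $\delta=\beta_0/\beta\le1$ and $\sigma=1-\alpha$. Direct calculation gives $r^2=\kappa\delta c=\delta(c-\delta/4)$. Together with the hypothesis, this yields

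$$4\alpha\sigma c<r^2\le\frac{\delta c^2}{c+\delta/4}\le\frac{c^2}{c+1/4}.\tag{9}$$

Comparing the two ends gives $c(1-2\alpha)^2>\alpha\sigma$. As $0\le1-2\alpha\le\sigma<1$, we obtain $c\sigma>\alpha$ and $c(1-2\alpha)>\alpha\sigma$. Define

$$\omega^2=\frac{\alpha}{c\sigma-\alpha},\qquad \eta=\frac\alpha\sigma(1+\alpha\omega^2).$$

Then $0<\eta<1$, because $\eta<1$ is equivalent to $c(1-2\alpha)>\alpha\sigma$.

For $0<\varepsilon<1$, give every agent two subagents, the penalty parameter $\rho=\varepsilon$, and

$$f(x)=\frac{\alpha x_1^2}{2\varepsilon^2}+\frac{x_2^2}2,\qquad
\psi=O\begin{bmatrix}\varepsilon^{-1}&0\\0&\varepsilon\end{bmatrix},\qquad
O=\begin{bmatrix}\sqrt{1-\eta}&\sqrt\eta\\ \sqrt\eta&-\sqrt{1-\eta}\end{bmatrix}.$$

The first row of $\psi$ enters the shared constraint, and the second row is a private constraint. All demands are zero. Since $\psi$ is invertible, $\mathsf W$ has full row rank. Since $O$ is orthogonal, $\|\psi x\|^2=x_1^2/\varepsilon^2+\varepsilon^2x_2^2$, so the problem is $\alpha$-curved.

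In the coordinates $O^\top v^i$ and $O^\top y^i$, the agent splits into two scalar agents. Consequently $H=(1-\eta)H_{q_1}+\eta H_{q_2}$, with

$$q_1=\alpha+\varepsilon^2(1-\theta)s,\qquad q_2=\frac{1+(1-\theta)s}{\varepsilon^2}.$$

As $\varepsilon\to0$, the function $H$ converges at $s=\mathrm j\omega$ to

$$\hat H(s)=(1-\eta)\frac{\alpha(1+s)}{s(1+\alpha s)}+\eta\frac{1+s}{s^2}=\frac{(1+s)(\eta+\alpha s)}{s^2(1+\alpha s)}.$$

Our choice of $\omega$ gives $c\omega^2/(1+\omega^2)=\alpha/\sigma$, and hence

$$\eta+\mathrm j\alpha\omega-c\omega^2\frac{1+\mathrm j\alpha\omega}{1+\mathrm j\omega}=2\mathrm j\alpha\omega .$$

Therefore

$$|\hat H(\mathrm j\omega)+c|^2=\frac{4\alpha^2(1+\omega^2)}{\omega^2(1+\alpha^2\omega^2)}=\frac{4\alpha\sigma c}{1+\alpha^2\omega^2}<r^2$$

by (9). Condition (7) thus holds for small $\varepsilon$, and Lemma 3.2 applies. $\square$

Define the *critical gain* $\beta^\star(\alpha)$ as the infimum of all $B\ge0$ such that $\min_k\beta_k>B$ guarantees $x(t)\to x^\star$. The guarantee must cover all $N$ and $p$, all $\alpha$-curved problems satisfying Assumption 3.1, all $\rho^i>0$, and all $[\underline\lambda,\bar\lambda]$-admissible topologies.

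**Corollary 3.1** *(The critical gain).* If $\alpha\ge1/2$, then $\beta^\star(\alpha)=\beta_0$. If $0<\alpha<1/2$, then

$$\max\Big\{\beta_0,\ \frac{\kappa\beta_0}{4\alpha(1-\alpha)}\Big\}\le\beta^\star(\alpha)\le\frac{\beta_0}{4\alpha(1-\alpha)}.\tag{10}$$

For no $\alpha\in(0,1/2]$ can the factor $1/(4\alpha(1-\alpha))$ in (6) be replaced by a smaller number that depends only on $\alpha$.

**Proof.** The upper bounds follow from Theorem 3.1, since an $\alpha$-curved problem with $\alpha\ge1/2$ is $1/2$-curved. The lower bounds follow from Theorem 3.2, taking $h\ge\alpha$ in part (a). For the last claim, note that $\kappa\to1$ as $\bar\lambda/\underline\lambda\to1$. $\square$

By (10), no finite gain works for all strongly convex costs. This remains true with one constraint, complete graphs and slow switching.

**Proposition 3.1** *(No universal gain or dwell time).* Let $\beta>0$, a common $\rho\ge0$, $0<\underline\lambda<\bar\lambda$ and $T>0$ be given. There is a quadratic problem with one constraint and scalar agents, satisfying Assumption 3.1, for which (4) diverges while the Laplacian alternates between $\underline\lambda\Pi$ and $\bar\lambda\Pi$. Each of the two graphs is held for at least $T$ time units.

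The construction is in Appendix B.

## 4 Numerical examples

As a first example, take three agents with $f^i(x^i)=50(x^i)^2$, the constraint $x^1+x^2+x^3=0$, and $\rho=1$. For $[\underline\lambda,\bar\lambda]=[1,2]$, the matrix $L_\vartheta$ describes a triangle with edge weights

$$\mathsf a_{il}=\tfrac12+\tfrac13\cos(\varphi_i+\varphi_l-2\vartheta)\in\big[\tfrac16,\tfrac56\big].$$

At $\beta=0.04$ we have $c=18.75$ and $r=6.25$. Formula (8) gives

$$H(\mathrm j/4)=\frac{12796+3232\,\mathrm j}{-804+31\,\mathrm j},\qquad |H(\mathrm j/4)+c|<5.6<r .$$

By Lemma 3.2, periodic switching of the weights makes the algorithm diverge, although no link is ever lost. This instance satisfies every hypothesis of [1, Remark 3.2]. By Theorem 3.1, it converges under every admissible switching once $\beta>\beta_0=\frac32-\sqrt2\approx0.0858$.

As a second example, we evaluate Corollary 3.1 on the same interval, where $\kappa\approx0.971$. The entries are rounded outward.

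| $\alpha$ | $0.01$ | $0.1$ | $0.25$ | $\ge0.5$ |
|---|---|---|---|---|
| lower bound on $\beta^\star$ | $2.104$ | $0.231$ | $0.111$ | $\frac32-\sqrt2$ |
| upper bound on $\beta^\star$ | $2.167$ | $0.239$ | $0.115$ | $\frac32-\sqrt2$ |

## 5 Conclusions

The cluster-based augmented Lagrangian algorithm needs a gain condition to tolerate switching among connected undirected graphs. Under Assumption 3.1, we found the worst-case critical gain exactly when the relative curvature is at least $1/2$, a regime that can always be reached by scaling the costs. For smaller curvature, we found it within a factor $1/\kappa<2$. Its exact value in that regime remains open, as does the threshold for a prescribed small number of agents.

## Appendix A

**Proof of Theorem 3.1.** Solutions exist for all time because the vector field is globally Lipschitz in the state. Decrease $\alpha$ slightly so that (6) still holds, and put $\sigma=1-\alpha$. The function

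$$g^i(x)=f^i(x)-\frac\alpha2\|\psi^ix\|^2$$

is now a positive multiple of $f^i$ plus a convex function. Hence all $g^i$ are $\mu$-strongly convex with $M$-Lipschitz gradients, for some $\mu,M>0$. Below, $C$ and $c_1,c_2,\dots$ are positive constants independent of the trajectory and the switching signal. Derivatives are taken between switching times.

For the analysis only, introduce the filters

$$\sigma\dot X^i=x^i-X^i,\qquad \tau^i\dot Y^i=x^i-Y^i,\qquad X^i(0)=Y^i(0)=x^i(0).$$

Put $Z^i=\psi^iX^i$ and $e=Z-y$. We construct one storage function per agent and one per constraint. Their supply rates sum to $-e^\top\dot Z$ and $+e^\top\dot Z$, respectively, and therefore cancel.

*Step 1: the agents.* Drop the index $i$, and note that $\tau\ge1>\sigma$. Define

$$K=\sigma\psi^\top\psi+\frac{1-\theta}\tau I\succ0,\qquad P=-\psi^\top u+KY-\frac{1-\theta}\tau x,\qquad\Delta=X-Y.$$

Let $G=\nabla g(x)$. Equation (5) and the filter equations give

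$$P+\tau\dot P=G,\qquad \Delta+\tau\dot\Delta=(\tau-\sigma)\dot X.\tag{A.1}$$

Differentiating the definition of $P$, and using $e=\dot u-\sigma\psi\dot X$ and $\dot x=\dot X+\sigma\ddot X$, gives

$$-\psi^\top e=\dot P+K\dot\Delta+\frac{\sigma(1-\theta)}\tau\ddot X.\tag{A.2}$$

Let $D$ be the Fenchel gap of $g$. Its convexity in each argument implies

$$\frac{d}{dt}D(X,P)\le\frac{D(x,P)-D(X,P)}\sigma+\frac{D(X,G)-D(X,P)}\tau .$$

Since $D(x,G)=0$, we also have

$$D(x,P)+D(X,G)-D(X,P)=(x-X)^\top(G-P)=\sigma\tau\dot X^\top\dot P .$$

Combining these two relations yields

$$\frac{d}{dt}D(X,P)\le\tau\dot X^\top\dot P-\Big(\frac1\sigma-\frac1\tau\Big)D(X,G)-\frac1\tau D(X,P).\tag{A.3}$$

Define the storage function

$$A=\frac{D(X,P)}\tau+\frac{\Delta^\top K\Delta}{2(\tau-\sigma)}+\frac{\sigma(1-\theta)}{2\tau}\|\dot X\|^2 .$$

From (A.1)–(A.3),

$$\dot A\le-e^\top\dot Z-\frac{D(X,P)}{\tau^2}-\frac{\tau-\sigma}{\sigma\tau^2}D(X,G)-\frac{\tau}{\tau-\sigma}\dot\Delta^\top K\dot\Delta .$$

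Here $D(X,G)\ge\frac12\mu\sigma^2\|\dot X\|^2$, and by (A.1), $\Delta$ is a linear combination of $\dot X$ and $\dot\Delta$. Restoring the index, we obtain

$$\dot A^i\le-e^{i\top}\dot Z^i-c_1A^i.\tag{A.4}$$

*Step 2: the constraints.* Drop the index $k$. By (6) and continuity, there is $\varepsilon\in(0,\beta\underline\lambda)$ such that $a=\beta\underline\lambda-\varepsilon$ and $b=\beta\bar\lambda+\varepsilon$ satisfy

$$(a^{-1/2}-b^{-1/2})^2=4\alpha\sigma .$$

Let $\gamma=1/\sqrt{ab}$. Every nonzero eigenvalue $\ell$ of $\beta L(t)$ satisfies

$$4\alpha\sigma\ell-(1-\gamma\ell)^2=\gamma^2(\ell-a)(b-\ell)\ge\gamma^2\varepsilon^2 .$$

It follows that

$$Q:=4\alpha\sigma\,v^\top d-\|\Pi v-\gamma d\|^2\ge\gamma^2\varepsilon^2\|\Pi v\|^2.\tag{A.5}$$

By (4a) and $z=Z+\sigma\dot Z$,

$$\dot e=\dot Z-d,\qquad\frac d{dt}(v-\sigma e)=e-\alpha d.\tag{A.6}$$

Define the storage function

$$S=\frac{\|\Pi(v-\sigma e)\|^2}{2(\gamma+\alpha\sigma)}+\frac12\|e\|^2 .$$

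Using (A.6) and $\Pi d=d$, we find

$$\begin{aligned}(\gamma+\alpha\sigma)(\dot S-e^\top\dot Z)&=(\Pi e)^\top(\Pi v-\gamma d)-\alpha v^\top d-\sigma\|\Pi e\|^2\\&=-\frac1{4\sigma}\Big(\|2\sigma\Pi e-\Pi v+\gamma d\|^2+Q\Big).\end{aligned}$$

Since $\|d\|\le b\|\Pi v\|$, inequality (A.5) now gives

$$\dot S_k\le e_k^\top\dot Z_k-c_2\big(\|\Pi v_k\|^2+\|\Pi e_k\|^2\big).\tag{A.7}$$

*Step 3: the sum controls the state.* From here on, $\Pi$ acts on each constraint block separately, and $J=I-\Pi$. Put

$$E=\sum_iA^i+\sum_kS_k,\qquad R=\sum_iA^i+\|\Pi v\|^2+\|\Pi e\|^2 .$$

Adding (A.4) and (A.7) gives $\dot E\le-c_3R$. Moreover, $E$ and $R+\|Je\|^2$ are bounded by constant multiples of each other.

Let $\xi=(x,v,y,X,Y)$. By (3), $E\le C\|\xi\|^2$. We now prove the reverse bound. The definition of $E$ and (3) show that

$$e,\quad\Pi v,\quad x-X,\quad X-Y,\quad P^i-\nabla g^i(X^i)$$

are all $O(\sqrt E)$. Hence $y^i=\psi^ix^i+O(\sqrt E)$, and the definition of $P^i$ yields $\nabla f^i(x^i)+\psi^{i\top}v^i=O(\sqrt E)$. Let $\nu_k$ be the mean of the entries of $v_k$, and let $f=\sum_if^i$. Using $\mathbf 1^\top y_k=0$, we obtain

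$$\nabla f(x)+\mathsf W^\top\nu=O(\sqrt E),\qquad\mathsf Wx=O(\sqrt E).$$

Full row rank and Lipschitz continuity give $\|\nu\|\le C(\|x\|+\sqrt E)$. Strong convexity then gives

$$\mu\|x\|^2\le x^\top\big(\nabla f(x)+\mathsf W^\top\nu\big)-\nu^\top\mathsf Wx\le C\sqrt E\,(\|x\|+\sqrt E).$$

Thus $x=O(\sqrt E)$, and the same follows for all other components of $\xi$. We conclude that $c_4\|\xi\|^2\le E\le C\|\xi\|^2$.

*Step 4: strict decrease.* Let $\Phi=-(v-\sigma e)^\top Je$, so that $|\Phi|\le CE$. We have $Jd=0$ and $\|\dot Z\|\le C\sqrt R$. Equation (A.6) and Young's inequality therefore give

$$\dot\Phi=-\|Je\|^2-(v-\sigma e)^\top J\dot Z\le-\|Je\|^2+C\sqrt{(R+\|Je\|^2)R}\le-\tfrac12\|Je\|^2+c_5R .$$

For a small fixed $\delta>0$, the function $V=E+\delta\Phi$ lies between $E/2$ and $2E$ and satisfies $\dot V\le-c_6V$. It does not depend on the current graphs, so it is continuous at switching times. Hence $\xi$ decays exponentially, uniformly over the switching signals. $\square$

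## Appendix B

**Proof of Proposition 3.1.** The mechanism is classical parametric resonance (cf. [7]), applied to a slow oscillation between one agent and all the others. Consider the problem

$$\min\ \frac\delta2(x^1)^2+\frac12\sum_{i=2}^N(x^i)^2\quad\text{subject to}\quad x^1+\delta\sum_{i=2}^Nx^i=0,$$

with $L(t)=\lambda(t)\Pi$ and $\lambda(t)\in\{\underline\lambda,\bar\lambda\}$. Put $\varepsilon=(N-1)^{-1/2}$.

First take $\delta=0$. Restrict (4) to the invariant subspace on which agents $2,\dots,N$ have equal states, their decision variables vanish, and $\mathbf 1^\top y=0$. Use the coordinates

$$y^1,\qquad U=\frac{v^N+y^N}\varepsilon,\qquad V=\frac{v^1}\varepsilon,\qquad E=\frac{x^1-y^1}\varepsilon .$$

With $Q=\frac{\beta\lambda}{1+\varepsilon^2}(V-U-\varepsilon y^1)$, the dynamics are

$$\dot U=\varepsilon y^1,\qquad\dot y^1=\varepsilon Q,\qquad\dot V=E-Q,\qquad\dot E=-(1+\rho)V-\rho E-Q .$$

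For constant $\lambda$ and $\varepsilon=0$, the fast variables $(V,E)$ have the system matrix

$$\begin{bmatrix}-\beta\lambda&1\\-1-\rho-\beta\lambda&-\rho\end{bmatrix}.$$

Its trace is negative and its determinant is positive, so it is Hurwitz. At the fast equilibrium, $E=Q=-V$ and $Q=-\Omega^2U$, where $\Omega^2=\beta\lambda/(1+\beta\lambda)$. In the slow time $\varepsilon t$, the reduced system is the oscillator

$$U'=y^1,\qquad (y^1)'=-\Omega^2U .$$

Tikhonov's theorem [8, Theorem 11.1] applies because the fast matrix is Hurwitz. It states that, at any fixed positive slow time, the solution converges as $\varepsilon\to0$ to the reduced solution with the same initial $(U,y^1)$, with $(V,E)$ at the corresponding fast equilibrium.

Let $\Omega_1<\Omega_2$ be the values of $\Omega$ for $\underline\lambda$ and $\bar\lambda$. Hold each graph for the corresponding time $\pi/(2\varepsilon\Omega)$. In the limit, each phase forgets the initial fast variables and maps $(U,y^1)$ to $(y^1/\Omega,-\Omega U)$. The limiting transition matrix over both phases thus has the eigenvalue $-\Omega_2/\Omega_1$, whose modulus exceeds one.

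Fix $N$ so large that the actual transition matrix has spectral radius greater than one and both holding times exceed $T$. By continuity, the spectral radius on $\{\mathbf 1^\top y=0\}$ remains greater than one for small $\delta>0$. For such $\delta$, Assumption 3.1 holds and every $\psi^i$ is nonzero. The last paragraph of the proof of Lemma 3.2 then shows that $x(t)$ is unbounded for some real initial condition. $\square$
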